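\documentclass[aps,prl,onecolumn]{revtex4-2}
\usepackage{amsmath,amssymb}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\dv}{div}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\HS}{\mathrm{HS}}

\begin{document}

\title{Mesoscopic Transport Through Chaotic Cavities with Direct Processes:\\
Uniform Results for the Poisson Kernel}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We study the conductance of a chaotic cavity whose $S$ matrix follows the
Poisson kernel, with ($\beta=1$) or without ($\beta=2$) time-reversal symmetry.
The numbers of modes are arbitrary, and $\av{S}$ is any matrix of norm less than
one, symmetric if $\beta=1$. We prove that the deviation of the conductance from
its classical value, in units of $e^2/h$, obeys a Gaussian tail bound with
absolute constants. We find the weak-localization correction and the variance in
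closed form, with a uniform error $O(1/g)$, where $g=\Tr(1-\av{S}^\dagger\av{S})$.
Up to this error the correction lies between $-1/4$ and $0$ and the variance is
at most $1/(4\beta)$; these bounds are optimal. As $g\to\infty$ the distribution
becomes Gaussian in total variation, at rate $1/g$, provided that the variance
stays away from zero.
\end{abstract}

\maketitle

Quantum interference leaves two well-known marks on the conductance of a small
coherent conductor. One is weak localization, a shift of the average that a
magnetic field removes. The other is a fluctuation from sample to sample. Both
are of order $e^2/h$, and random matrix theory explains why they depend so little
on the conductor \cite{RMP}.

For a chaotic cavity, Baranger and Mello \cite{BM} and Jalabert, Pichard, and
Beenakker \cite{JPB} drew the $S$ matrix from the circular ensembles. With $N$
modes in each of two leads and $N\to\infty$, the weak-localization correction
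tends to $-\delta_{1\beta}/4$ and the variance to $1/(8\beta)$. The higher
cumulants, the distribution, and the large deviations have since been found
\cite{ideal}. These ensembles have $\av{S}=0$, so they exclude the direct
processes caused by short paths. Ref.~\cite{BM} ends by asking how such processes
change the results.

The ensemble that includes them is the Poisson kernel \cite{Poisson}. Its
conductance distribution has been studied for single-mode leads, with direct
reflection or direct transmission \cite{single}. For many modes, work has centered
on tunnel barriers, for which $\av{S}$ does not connect the leads. In that case the
leading terms of the mean and variance were found by supersymmetry
\cite{susy} and by the diagrammatic method of Brouwer and Beenakker \cite{BB},
and high barriers are known to double the variance. There are also exact eigenvalue
densities when one lead is ideal \cite{onelead}, and series in the strength of the
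barriers \cite{series}; see Ref.~\cite{FS} for a recent review. On the
mathematical side, traces of fixed polynomials in Haar unitary and deterministic
matrices have Gaussian fluctuations \cite{MSS,GN}. This covers, by series expansion,
$\beta=2$ with $\|\av{S}\|$ bounded away from one. It does not give control
when some channels are almost entirely direct.

In this paper we treat a general $\av{S}$, including direct transmission,
with estimates that are uniform in $\av{S}$ and in the numbers of modes. We then
find the largest interference effects that any direct process can produce when the
coupling to the cavity is large. We integrate by parts on the unitary group, as in
Ref.~\cite{GN}, and combine the resulting equations with Stein's method, as was
done for other ensembles in Ref.~\cite{LLW}. The point of our argument is a choice
of variables in which these equations are polynomial and the total coupling takes
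the place of the dimension of the matrix.

Let the leads carry $N_1$ and $N_2$ modes, let $M=N_1+N_2$, and let $P$ be the
diagonal projector onto the modes of the first lead. With $t$ the transmission
block of $S$, the conductance in units of $e^2/h$ is
\begin{equation}
T=\Tr tt^\dagger=N_1-\Tr PSPS^\dagger .
\label{defT}
\end{equation}
Fix an $M\times M$ matrix $A$ of operator norm $\|A\|<1$, with $A=A^T$ if
$\beta=1$, and put $\Gamma=1-A^\dagger A$ and $\Gamma'=1-AA^\dagger$. The Poisson
kernel with $\av{S}=A$ has density proportional to
$|\det(1-A^\dagger S)|^{-(\beta M+2-\beta)}$ with respect to the circular
orthogonal (COE, $\beta=1$) or unitary (CUE, $\beta=2$) ensemble. It is known
\cite{Poisson} to be the distribution of the unitary matrix
\begin{equation}
S=A+\Gamma'^{1/2}\,U(1+A^\dagger U)^{-1}\,\Gamma^{1/2},
\label{defS}
\end{equation}
where $U$ is drawn from the COE or CUE. We use no other fact about it.

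The total coupling to the cavity, and the shares of the first lead in entrance
and exit, are
\[
g=\Tr\Gamma=\Tr\Gamma',\qquad p=\Tr(P\Gamma)/g,\qquad p'=\Tr(P\Gamma')/g .
\]
The classical conductance is the direct transmission plus the flux that enters
the cavity from the first lead and leaves by the second,
\begin{equation}
T_0=\Tr[(1-P)APA^\dagger]+g\,p(1-p').
\label{T0}
\end{equation}
Put $X=P-p'$ and $Y=P-p$, so that
\begin{equation}
\Tr X\Gamma'=\Tr Y\Gamma=0 ,
\label{center}
\end{equation}
and define
\begin{gather}
a=\frac{\Tr Y\Gamma Y\Gamma}{g},\qquad
a'=\frac{\Tr X\Gamma'X\Gamma'}{g},\qquad
b=\frac{\Tr \Gamma'XAY\Gamma YA^\dagger X}{g},\qquad
c=\frac{\Tr \Gamma A^\dagger XAY}{g},\nonumber\\
\sigma^2=\frac2\beta\,\bigl(aa'+2b+2|c|^2\bigr).
\label{sigma}
\end{gather}

Our results are the following four statements. They hold for $\beta=1,2$, for all
$N_1,N_2\ge1$, and for every $A$ as above. The letter $K$ denotes absolute
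constants. No implied constant depends on $N_1$, $N_2$, or $A$.

(I) {\it For all $s>0$,}
\begin{equation}
\mathrm{Prob}\,(|T-T_0|>s)\le 2e^{-s^2/K}.
\label{tail}
\end{equation}

(II) {\it The weak-localization correction and the variance are}
\begin{subequations}
\label{main}
\begin{align}
\av{T}-T_0&=-\delta_{1\beta}\,a+O(1/g),\label{mean}\\
\var T&=\sigma^2+O(1/g).\label{variance}
\end{align}
\end{subequations}

(III) {\it If $\sigma>0$, the total variation distance between the law of $T$ and
the Gaussian law with mean $T_0-\delta_{1\beta}a$ and variance $\sigma^2$ is at
most $K/(g\sigma^2)$. For each fixed $n\ge3$, the $n$th cumulant of $T$ is
$O(g^{2-n})$.}

(IV) {\it With $v=p(1-p)$ and $v'=p'(1-p')$,}
\begin{equation}
0\le a\le v\le\frac14,\qquad
aa'\le\frac{\beta\sigma^2}{2}\le aa'+\frac v2-2av'\le\frac18 .
\label{bounds}
\end{equation}
{\it In particular $\var T\le 1/(4\beta)+O(1/g)$. Conversely, suppose that}
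\begin{equation}
0\le a_0\le\frac14,\qquad
a_0^2\le\frac{\beta\sigma_0^2}{2}\le a_0^2-\frac{a_0}{2}+\frac18 .
\label{region}
\end{equation}
{\it Then there is a sequence of real symmetric matrices $A$, with $N_1=N_2$,
$p=p'=1/2$, and $g\to\infty$, along which $\av{T}-T_0\to-\delta_{1\beta}a_0$ and
$\var T\to\sigma_0^2$.}

Some remarks will put these statements in context.
(1) For $A=0$ and $N_1=N_2=N$ one has $g=2N$, $a=a'=1/4$, and $b=c=0$, which gives
the limits of Ref.~\cite{BM}. The exact COE formulas of that paper differ from
their limits at order $1/N$, so the errors in Eqs.~(\ref{main}) cannot be improved.
(2) When $A$ commutes with $P$, the leading terms of the mean and variance are
known \cite{susy,BB}, and what (II) adds is the uniform error bound. For example,
$A=\sqrt{1-\gamma}$ with $N_1=N_2$ gives
$\sigma^2=[1+(1-\gamma)^2]/(8\beta)$. By (IV), {\it as $g\to\infty$ no direct
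process produces larger fluctuations than two equal high barriers.}
(3) For $\beta=1$ one has $p'=p$ and $a'=a$. If also $p=1/2$,
Eq.~(\ref{region}) is therefore the exact set of limiting pairs
$(a,\sigma^2)$. Full weak localization, $a=1/4$, forces the COE variance $1/8$,
while the largest variance, $1/4$, forces $a=0$.
(4) The eigenvalues of $\Gamma$ may be arbitrarily small and unequal, and $g$ may
grow arbitrarily slowly with $M$.
(5) For $g\ge1$, the proof of (III) applies to the trace of any fixed real
polynomial in $tt^\dagger$, such as the shot noise, with its own mean and variance.

We begin the proofs by writing $T$ in terms of the fluctuating part $F=S-A$. Let
\[
\Lambda=1-A^\dagger S=\Gamma-A^\dagger F=F^\dagger S .
\]
Then $\|F\|,\|\Lambda\|\le2$, and $F$ and $\Lambda$ have the same Hilbert--Schmidt
norm. Unitarity of $S$ gives
\begin{equation}
FF^\dagger=\Gamma'-FA^\dagger-AF^\dagger,\qquad
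F^\dagger F=\Gamma-A^\dagger F-F^\dagger A ,
\label{unit}
\end{equation}
and hence
\begin{equation}
w\equiv2\,\mathrm{Re}\Tr\Lambda=g+\|F\|_\HS^2 .
\label{weight}
\end{equation}
Set
\[
B=YA^\dagger X,\qquad H=F^\dagger XF,\qquad L=\Tr BF,\qquad Q=\Tr YH .
\]
Using $\Tr PA^\dagger A=N_1-gp$ and $\Tr PAA^\dagger=N_1-gp'$, we find
\[
L+\bar L+Q=\Tr XSYS^\dagger-\Tr XAYA^\dagger
=\Tr PSPS^\dagger-\Tr PAPA^\dagger-gpp'
\]
and $T_0=N_1-\Tr PAPA^\dagger-gpp'$. Therefore
\begin{equation}
T=T_0-L-\bar L-Q .
\label{split}
\end{equation}

By a {\it word} of degree $k$ we mean a product $C_0F_1C_1\cdots F_kC_k$, where
each letter $F_i$ is $F$ or $F^\dagger$ and the $C_i$ are nonrandom matrices of
norm at most one. For $\beta=1$ we have $F^T=F$, so the transpose of a word is a
word. A {\it statistic} is a linear combination of traces of words of positive
degree, in which the degrees and the sum of the moduli of the coefficients are
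bounded. Implied constants may depend on these two bounds. We use two elementary
facts throughout. First, the trace of a word of degree at least two is
$O(\|F\|_\HS^2)$, and so $O(w)$, by the Cauchy--Schwarz inequality. Second, a word
of positive degree containing only $F$, or only $F^\dagger$, has average zero.
Indeed, $F$ is a convergent power series in $U$ without constant term, and
$e^{i\theta}U$ has the same distribution as $U$.

The basic identity comes from the invariance of the circular ensembles. For
anti-Hermitian $\eta$, the variation $\delta U=U\eta+\delta_{1\beta}\,\eta^TU$
preserves the measure. The derivative of any $C^1$ function along it thus has
average zero. Extend this derivative complex-linearly to all matrices $\eta$, and
call it $D_\xi$ when $\eta=\Gamma^{1/2}\xi\Gamma^{1/2}$. Under $\delta U=U\eta$,
the matrix $U(1+A^\dagger U)^{-1}$ changes by
$U(1+A^\dagger U)^{-1}\eta(1+A^\dagger U)^{-1}$. Also
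$\Gamma^{1/2}(1+A^\dagger U)^{-1}\Gamma^{1/2}=\Lambda$, because
$\Gamma^{1/2}A^\dagger=A^\dagger\Gamma'^{1/2}$. For $\beta=1$ the map
(\ref{defS}) commutes with transposition, so $\eta^TU$ contributes the transposed
term. With $\delta S^\dagger=-S^\dagger\,\delta S\,S^\dagger$ we obtain
\begin{equation}
D_\xi F=F\xi\Lambda+\delta_{1\beta}(F\xi\Lambda)^T,\qquad
D_\xi F^\dagger=-\Lambda^\dagger\xi F^\dagger
-\delta_{1\beta}(\Lambda^\dagger\xi F^\dagger)^T .
\label{deriv}
\end{equation}
Now let $\xi$ depend on $S$. With $E_{ij}$ the matrix units, put
$D_\xi=\sum_{ij}\xi_{ij}D_{E_{ij}}$ and $\dv\xi=\sum_{ij}D_{E_{ij}}\xi_{ij}$. The
product rule gives, for every $C^1$ function $\phi$,
\begin{equation}
\av{\phi\,\dv\xi}=-\av{D_\xi\phi}.
\label{ibp}
\end{equation}
If $\xi$ is a word, $D_\xi$ maps statistics to statistics. Applying
Eq.~(\ref{deriv}) to each letter of $\xi$ in turn gives
\begin{align}
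\dv\xi={}&\sum_{\xi=Z_1FZ_2}
\Bigl[\Tr(Z_1F)\Tr(\Lambda Z_2)+\delta_{1\beta}\Tr Z_1\Lambda^TZ_2^TF\Bigr]
\nonumber\\
&-\sum_{\xi=Z_1F^\dagger Z_2}
\Bigl[\Tr(Z_1\Lambda^\dagger)\Tr(F^\dagger Z_2)
+\delta_{1\beta}\Tr Z_1F^\dagger Z_2^T\Lambda^\dagger\Bigr].
\label{div}
\end{align}
Two cases are needed explicitly; in the second we use $\Tr Y\Gamma=0$:
\begin{subequations}
\label{cases}
\begin{align}
\dv(CF)&=\Tr(CF)\Tr\Lambda+\delta_{1\beta}\Tr C\Lambda^TF,\label{divL}\\
\dv(YH)&=Q\Tr\Lambda+\Tr(YF^\dagger A)\Tr H
+\delta_{1\beta}\bigl[\Tr YF^\dagger X\Lambda^TF-\Tr YF^\dagger FX^T\Lambda^\dagger\bigr].
\label{divQ}
\end{align}
\end{subequations}

We can now prove (I). Both of Eqs.~(\ref{cases}) have the form
$\dv\xi=\Theta\Tr\Lambda+\rho$, with $\Theta=\Tr\xi$. By Eq.~(\ref{deriv}),
$D_\xi\Theta$ and $D_\xi\bar\Theta$ involve only words of degree at least two, so
their moduli are at most $Kw$. Suppose that $|\rho|\le wh$ for a random $h\ge0$.
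Take $\phi=\Theta^{n-1}\bar\Theta^{n}$ in Eq.~(\ref{ibp}). The real part gives, by
Eq.~(\ref{weight}),
\[
\tfrac12\av{w|\Theta|^{2n}}\le\av{wh|\Theta|^{2n-1}}+2nK\av{w|\Theta|^{2n-2}} .
\]
Since $\av{F}=0$, the weight $w/2g$ is a probability density. Let $[\,\cdot\,]_q$
be the $L^q$ norm with this weight. H\"older's inequality gives
$[\Theta]_{2n}^2\le2[h]_{2n}[\Theta]_{2n}+4nK$, so
\[
[\Theta]_{2n}\le2[h]_{2n}+2\sqrt{nK}.
\]
In Eq.~(\ref{divL}) we may take $h=1$, so $[\Tr CF]_{2n}\le K\sqrt n$ whenever
$\|C\|\le1$. In Eq.~(\ref{divQ}) we have $|\Tr H|\le w$ and may take
$h=K+|\Tr YA^\dagger F|$, so $[Q]_{2n}\le K\sqrt n$ as well. Finally
$w/2g\ge1/2$, so the same bounds hold for the unweighted norms $\|\cdot\|_{2n}$.
By Eq.~(\ref{split}), $\|T-T_0\|_{2n}\le K\sqrt n$ for all $n\ge1$. Summing the
exponential series gives $\av{\exp[(T-T_0)^2/K]}\le2$ for a larger $K$, and
Markov's inequality gives Eq.~(\ref{tail}).

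For $g<1$, statements (II) and (III) follow from (I), because $a$ and $\sigma$ are
bounded. We therefore assume $g\ge1$ in proving them. Write $W^\circ=W-\av{W}$,
and write $x=O_*(r)$ if $\|x\|_q=O(r)$ for each fixed $q<\infty$. We have just
seen that statistics of degree one are $O_*(1)$. Hence
$w=2g-2\,\mathrm{Re}\Tr A^\dagger F=O_*(g)$, and every statistic is $O_*(g)$. The
main step is a much better bound on the fluctuations.
{\it For every statistic $W$,}
\begin{equation}
W^\circ=O_*(1)\qquad\text{\it and}\qquad gW^\circ=\dv V+R .
\label{key}
\end{equation}
{\it Here $V$ is a bounded linear combination of derivatives $D_\xi$ along words
and of their complex conjugates, and $\dv V$ is the same combination of
divergences. The remainder $R$ is a bounded linear combination of terms
$W_0^\circ$ and $(W_1^\circ W_2^\circ)^\circ$, where the $W_i$ are statistics.}
Note that $V$ maps statistics to statistics and satisfies
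$\av{\phi\dv V}=-\av{V\phi}$. Once the first half of Eq.~(\ref{key}) is known for
all degrees, it implies $R=O_*(1)$.

We prove Eq.~(\ref{key}) by induction on the degree $k$. By linearity, complex
conjugation, and cyclicity of the trace, we may take $W=\Tr\xi$, where $\xi=ZF$ is
a word of degree $k$. Consider the products of traces in Eq.~(\ref{div}). The last
letter gives $W\Tr\Lambda=gW-W\Tr A^\dagger F$. For the letter in position $j<k$,
write $Z_2=Z_3F$. If that letter is $F$, the two traces have degrees $j$ and at
most $k-j+1$. If it is $F^\dagger$, the first trace has degree at most $j$. The
second is $\Tr Z_3FF^\dagger$, which has degree at most $k-j$ by
Eq.~(\ref{unit}). Any constant term has the form $\Tr C\Gamma$ or $\Tr C\Gamma'$
and is $O(g)$. Thus
\[
gW=\dv\xi+W_0+\sum W_1W_2 ,
\]
where the statistic $W_0$ collects the terms with $\delta_{1\beta}$, and each
product is of one of two types. In the first, both factors are statistics of
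degree less than $k$, plus constants $O(g)$. In the second, $W_1$ is a statistic
of degree one and $W_2$ is a statistic of degree at most $k$.

Subtract the average, using $\av{\dv\xi}=0$ and
\[
(W_1W_2)^\circ=\av{W_1}W_2^\circ+\av{W_2}W_1^\circ+(W_1^\circ W_2^\circ)^\circ .
\]
The averages here are $O(g)$. In a product of the second type $\av{W_1}=0$, and
also $\av{W_2}=0$ if $k=1$. Therefore
\begin{equation}
gW^\circ=\dv\xi+gW_3^\circ+W_0^\circ+\sum(W_1^\circ W_2^\circ)^\circ ,
\label{step}
\end{equation}
where $W_3$ is a statistic of degree less than $k$, equal to zero if $k=1$.
Applying the induction hypothesis to $W_3$ gives the second half of
Eq.~(\ref{key}). For the first half, $W_3^\circ$ and each $W_1^\circ$ are already
known to be $O_*(1)$, while $W_0^\circ$ and each $W_2^\circ$ are $O_*(g)$. Hence
$W^\circ=g^{-1}\dv\xi+O_*(1)$. Multiply by
$\phi=(W^\circ)^{n-1}(\bar W^\circ)^n$ and use Eq.~(\ref{ibp}). Since $D_\xi W$
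and $D_\xi\bar W$ are $O_*(g)$, H\"older's inequality gives
\[
\|W^\circ\|_{2n}^{2n}\le O(1)\,\|W^\circ\|_{2n}^{2n-2}+O(1)\,\|W^\circ\|_{2n}^{2n-1}.
\]
So $\|W^\circ\|_{2n}=O(1)$, and the induction is complete.

To obtain (II) we need the leading terms of a few averages. Write
$m(Z)=\av{\Tr Z}$. By Eq.~(\ref{key}), the average of a product of two traces
factorizes up to $O(1)$. The terms with $\delta_{1\beta}$ in Eq.~(\ref{div}) have
averages $O(g)$. Averaging that equation for $\xi=ZF$ therefore gives
\begin{equation}
g\,m(ZF)=\sum_{Z=Z_1F^\dagger Z_3}m(Z_1\Lambda^\dagger)\,m(F^\dagger Z_3F)
-\sum_{Z=Z_1FZ_3}m(Z_1F)\,m(\Lambda Z_3F)+O(g).
\label{rec}
\end{equation}
Every factor on the right is $O(g)$, so a letter of $Z$ can be ignored as soon as
one of its two factors is $O(1)$. For nonrandom $C_1,C_2$ of norm at most one,
Eqs.~(\ref{rec}) and (\ref{unit}) give
\begin{equation}
m(C_1F^\dagger C_2F)=\Tr(C_1\Gamma)\Tr(C_2\Gamma')/g+O(1).
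\label{two}
\end{equation}
We also have
\begin{equation}
m(ZH)=O(1)\quad\text{if the word $Z$ contains no $F$, or contains no $F^\dagger$.}
\label{vanish}
\end{equation}
Since $H$ is Hermitian, it suffices to treat the first case, and we use induction
on the degree of $Z$. Apply Eq.~(\ref{rec}) to $ZF^\dagger XF$. The last
$F^\dagger$ carries the factor $m(H)=\Tr X\Gamma'=0$. A letter of
$Z=Z_1F^\dagger Z_3$ carries the factor
\[
m(F^\dagger Z_3H)=m(Z_3F^\dagger XFF^\dagger)=-m(A^\dagger Z_3H),
\]
where we used Eq.~(\ref{unit}) and dropped words containing only $F^\dagger$. This
is $O(1)$ by the induction hypothesis, which proves Eq.~(\ref{vanish}).

Three averages with two factors of $H$ are required. With
$\Omega=Y\Lambda^\dagger Y=Y\Gamma Y-YF^\dagger AY$, they are
\begin{equation}
m(YH^2)=O(1),\qquad m(\Lambda YHYH)=O(1),\qquad m(\Omega H^2)=g\,aa'+O(1).
\label{four}
\end{equation}
To see this, note that Eq.~(\ref{unit}) gives
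\begin{equation}
H^2=F^\dagger X\Gamma'XF-HA^\dagger XF-F^\dagger XAH .
\label{Hsq}
\end{equation}
The first estimate follows from Eq.~(\ref{Hsq}) by Eqs.~(\ref{two}),
(\ref{center}), and (\ref{vanish}). For the second, apply Eq.~(\ref{rec}). From
left to right, the letters carry the factors $m(A^\dagger F)=0$, $m(HYH)=O(1)$,
$m(\Lambda YH)=O(1)$, and $m(H)=0$, so all can be ignored. For the third, multiply
Eq.~(\ref{Hsq}) by $\Omega$. The last term has average trace $O(1)$ by
Eq.~(\ref{vanish}). Apply Eq.~(\ref{rec}) to the other two. In both, the letter in
$\Omega$ carries the factor $m(Y\Lambda^\dagger)=\Tr Y\Gamma=0$. In
$\Omega HA^\dagger XF$, the two letters of $H$ carry the factors
$m(HA^\dagger XF)$ and $m(\Omega H)$, both $O(1)$ by Eq.~(\ref{vanish}). In
$\Omega F^\dagger X\Gamma'XF$, the remaining letter contributes
$m(\Omega\Lambda^\dagger)\,m(F^\dagger X\Gamma'XF)=ga\cdot ga'$. This proves
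Eq.~(\ref{four}).

We now compute the mean. In Eq.~(\ref{divQ}), the quantities $Q$,
$\Tr A^\dagger F$, $\Tr YF^\dagger A$, and $\Tr H=-2\,\mathrm{Re}\Tr A^\dagger XF$
are all $O_*(1)$. Hence
\begin{equation}
gQ=\dv(YH)+\delta_{1\beta}\bigl[\Tr YF^\dagger FX^T\Lambda^\dagger
-\Tr YF^\dagger X\Lambda^TF\bigr]+O_*(1).
\label{gQ}
\end{equation}
For $\beta=1$ we have $\Gamma'=\Gamma^T$, so $X=X^T=Y$ and
$\Lambda^T=\Gamma'-FA^\dagger$. Equations (\ref{unit}), (\ref{two}),
(\ref{center}), and (\ref{vanish}) then give
\begin{align*}
m(YF^\dagger FY\Lambda^\dagger)&=\Tr Y\Gamma Y\Gamma+m(YF^\dagger AYA^\dagger F)=ga+O(1),\\
m(YF^\dagger X\Lambda^TF)&=m(YF^\dagger X\Gamma'F)-m(A^\dagger FYH)=O(1).
\end{align*}
Thus $\av{Q}=\delta_{1\beta}a+O(1/g)$. Since $\av{L}=0$, this is Eq.~(\ref{mean}).

For the variance, Eqs.~(\ref{divL}), (\ref{gQ}), and (\ref{key}) give
\[
gL=\dv(BF)+O_*(1),\qquad gQ^\circ=\dv(YH)+O_*(1).
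\]
We multiply by $\bar L$ or $Q^\circ$ and use Eq.~(\ref{ibp}), with
\[
D_\xi\bar L=\Tr B^\dagger D_\xi F^\dagger,\qquad
D_\xi Q=\Tr YF^\dagger X\,D_\xi F+\Tr XFY\,D_\xi F^\dagger .
\]
For $\beta=1$ the matrices $B^\dagger$, $YF^\dagger X$, and $XFY$ are symmetric,
so the transposed terms in Eq.~(\ref{deriv}) exactly double the result. We obtain
\begin{align*}
g\av{|L|^2}&=(2/\beta)\,m(B^\dagger\Lambda^\dagger BFF^\dagger)+O(1),\\
g\av{Q^\circ\bar L}&=(2/\beta)\,m(F^\dagger B^\dagger\Lambda^\dagger YH)+O(1),\\
g\var Q&=(2/\beta)\bigl[m(\Omega H^2)-m(\Lambda YHYH)\bigr]+O(1).
\end{align*}
The second line is $O(1)$ by Eq.~(\ref{vanish}). The third is
$(2/\beta)g\,aa'+O(1)$ by Eq.~(\ref{four}). In the first, Eqs.~(\ref{unit}) and
(\ref{two}) and the identity $\Gamma'A=A\Gamma$ give
\[
m(B^\dagger\Lambda^\dagger BFF^\dagger)
=\Tr B^\dagger\Gamma B\Gamma'+m(A^\dagger B^\dagger F^\dagger ABF)
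=gb+g|c|^2+O(1).
\]
Finally $\av{L^2}=0$, by the invariance under $U\to e^{i\theta}U$. So
Eq.~(\ref{split}) gives
$\var T=\var Q+2\av{|L|^2}+4\,\mathrm{Re}\av{Q^\circ\bar L}=\sigma^2+O(1/g)$,
which completes the proof of (II).

The Gaussian law follows from the second half of Eq.~(\ref{key}). Let $W$ be a
real statistic, such as $T-T_0$. We may take $V$ and $R$ real, and we put
$\tau=-VW/g$. For every $C^1$ function $f$,
\[
\av{W^\circ f(W)}=\av{\tau f'(W)}+\av{Rf(W)}/g .
\]
The choice $f(W)=W^\circ$ gives $\av{\tau}=\var W+O(1/g)$. Since $VW$ is a
statistic, it follows that $\tau=\var W+O_*(1/g)$. Let $x_0=\av{W}+O(1/g)$ and
$s^2=\var W+O(1/g)$ with $s>0$, and put $z=(W-x_0)/s$. Then
\[
|\av{f'(z)-zf(z)}|\le
O(1)\left(\frac{\sup|f'|}{gs^2}+\frac{\sup|f|}{gs}\right).
\]
We use the following form of Stein's lemma (Ref.~\cite{NP}, Theorem 3.3.1). For
continuous $\chi:\mathbb{R}\to[0,1]$ with standard Gaussian average $\chi_0$, the
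equation $f'(x)-xf(x)=\chi(x)-\chi_0$ has a $C^1$ solution with
$|f|\le\sqrt{\pi/2}$ and $|f'|\le2$. The total variation distance from $z$ to a
standard Gaussian is the supremum of $|\av{\chi(z)}-\chi_0|$ over such $\chi$.
Since $s=O(1)$, it is $O(1/gs^2)$. For $W=T-T_0$, statement (II) allows
$x_0=-\delta_{1\beta}a$ and $s=\sigma$. This is the first part of (III).

For the second part, let $\kappa_n(W_1,\dots,W_n)$ be the joint cumulant of $n$
statistics. Take $\phi=\exp\sum_{j\ge2}s_jW_j$ in
$\av{\phi\dv V}=-\av{V\phi}$, divide by $\av{\phi}$, and differentiate once in
each $s_j$ at zero. This gives
\[
\kappa_n(\dv V,W_2,\dots,W_n)=-\sum_{j=2}^n\kappa_{n-1}(W_2,\dots,VW_j,\dots,W_n).
\]
For centered $x$ and $y$, differentiating $\av{xy\phi}/\av{\phi}$ in the same way
gives
\[
\kappa_n(xy,W_2,\dots,W_n)=\kappa_{n+1}(x,y,W_2,\dots,W_n)
+\sum_{I,J}\kappa_{|I|+1}(x,W_I)\,\kappa_{|J|+1}(y,W_J),
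\]
where $(I,J)$ runs over the ordered partitions of $\{2,\dots,n\}$ into two nonempty
sets. We claim that, for every $l\ge0$ and $n\ge2$, the $n$th joint cumulants of
statistics are $O(g^{-\min(n-2,l)})$. For $l=0$ or $n=2$ this follows from
$W^\circ=O_*(1)$. Assume it for $l$, let $n\ge3$, and substitute
$gW_1^\circ=\dv V+R$. By the last two displays, $g\kappa_n$ is a bounded linear
combination of cumulants of orders $n-1$, $n$, and $n+1$, and of products
$\kappa_i\kappa_j$ with $i,j\ge2$ and $(i-2)+(j-2)=n-3$. Each is
$O(g^{-\min(n-3,l)})$. Dividing by $g$ proves the claim for $l+1$. Taking $l=n-2$
completes the proof of (III).

It remains to prove (IV). Put $u=\Gamma^{1/2}/\sqrt g$ and $\zeta=Yu$. Then
\[
\|u\|_\HS^2=1,\qquad \Tr u\zeta=0,\qquad \|\zeta\|_\HS^2=v,\qquad
\|\Gamma^{1/2}\zeta\|_\HS^2=a,\qquad \|A\zeta\|_\HS^2=v-a .
\]
Hence $0\le a\le v$, and in the same way $0\le a'\le v'$. Also
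$b=\|\Gamma'^{1/2}XA\zeta\|_\HS^2\ge0$, which gives the lower bound on $\sigma^2$.
For the upper bound let $\mu=2p'-1$, so that $2X+\mu=2P-1$ is unitary and
$1-\mu^2=4v'$. We have
\[
\begin{pmatrix}\Gamma'^{1/2}&-A\\ A^\dagger&\Gamma^{1/2}\end{pmatrix}
\begin{pmatrix}(2X+\mu)A\zeta\\ \mu\,\Gamma^{1/2}\zeta\end{pmatrix}
=\begin{pmatrix}2\,\Gamma'^{1/2}XA\zeta\\ (2A^\dagger XA+\mu)\zeta\end{pmatrix}.
\]
The square matrix is unitary, so the two columns have the same Hilbert--Schmidt
norm. On the left its square is $v-a+\mu^2a=v-4av'$. On the right the upper block
contributes $4b$. The lower block has inner product $2c$ with the unit vector $u$,
and so contributes at least $4|c|^2$. Thus $2b+2|c|^2\le v/2-2av'$. Since
$a'\le v'$, we also have $aa'+v/2-2av'\le v/2\le1/8$. This proves
Eq.~(\ref{bounds}).

For the converse it suffices, by a diagonal argument, to take $a_0>0$. We give one
example on each boundary of the region (\ref{region}). Both have $N_1=N_2$,
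$p=p'=1/2$, and $a=a'=a_0$. The first is $M=2$ and $A=\sqrt{1-\gamma}$ with
$\gamma=4a_0$. It has $b=\gamma(1-\gamma)/16$ and $c=(1-\gamma)/4$, so
$2b+2|c|^2=1/8-a_0/2$, which is the upper boundary. The second has $M=6$. With
$\cos^2\theta=4a_0$, it is given in a suitable real orthonormal basis by
\[
2P-1=\begin{pmatrix}\cos\theta&\sin\theta&0\\ \sin\theta&-\cos\theta&0\\0&0&1\end{pmatrix}
\otimes\begin{pmatrix}1&0\\0&-1\end{pmatrix},\qquad
A=\begin{pmatrix}0&0&0\\0&0&1\\0&1&0\end{pmatrix}
\otimes\begin{pmatrix}1&0\\0&1\end{pmatrix}.
\]
Here $\Gamma=\Gamma'$ is a projector of rank two, $A\Gamma=0$, and
$\Gamma YAY\Gamma=0$. So $b=c=0$, which is the lower boundary.

Take a direct sum of copies of the two examples, in which the first supplies a
fraction $\lambda$ of $g$. Then $a=a'=a_0$, while $b$ and $c$ are $\lambda$ times
their values in the first example. The available $\lambda$ are dense in $[0,1]$,
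so $\sigma^2$ can be brought arbitrarily close to $\sigma_0^2$. Multiplying $A$ by
$1-\epsilon$ makes $\|A\|<1$, keeps $p=p'=1/2$, and changes $a$ and $\sigma^2$ as
little as we wish. Taking many copies of the result makes $g$ large without
changing either. Statement (IV) now follows from (II).

To summarize, for the Poisson kernel with $\beta=1,2$ and any $\av{S}$ of norm
less than one, interference changes the conductance by an amount of order
$e^2/h$, with a tail bound that is the same for all cavities. When the total
coupling $g$ is large, weak localization and conductance fluctuations are given by
four traces built from $\av{S}$, and they obey the optimal bounds $1/4$ and
$1/(4\beta)$ up to errors $O(1/g)$. The distribution is close to Gaussian when
$g\sigma^2$ is large. At small $g$ we have bounded the variance only by an
unspecified absolute constant. Whether $\var T\le1/(4\beta)$ holds with no error
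term, down to single-mode leads, is a question that we leave open.

\end{document}
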